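\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\proj}{\mathsf{P}}

\title{\textbf{A Nonlinear Master Formula for Random Low-Dimensional Reparameterizations of Wide Two-Layer ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with $P$ parameters can often be trained inside a random affine slice of dimension $d\ll P$. Existing sharp predictions of the required dimension assume a convex low-loss region or a quadratic loss. We determine the minimum population loss on a Gaussian slice, up to a vanishing error, for wide two-layer ReLU networks with no such approximation. The inputs are unit vectors in $\R^D$ whose law satisfies a Poincar\'e inequality and a nondegeneracy condition. The width is polynomial in $D$, and $d=O(\sqrt P)$ lies between $D^{k+\eta}$ and $D^{k+1-\eta}$ for an integer $k\ge1$. The reference point is a Gaussian vector of variance $s_0\ge0$ per coordinate plus a pretrained part $u_0$ of moderate norm on few neurons. For squared loss and every target $f^\star$ of bounded $L^2$ norm, the minimum is
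\[
\inf_{u\in\R^P}\Bigl\{\|Q(f^\star-f_u)\|^2+\tau_k\bigl(s_0+|u-u_0|^2/d\bigr)^2\Bigr\}+o_{\Pp}(1),
\]
where $Q$ projects out polynomials of degree at most $k$ and $\tau_k$ is an explicit constant. In this regime the slice therefore acts as a quartic penalty on full-parameter training. We prove a corresponding formula for arbitrary labels and smooth coercive losses, convex or not. Without pretraining, the squared-loss formula is a convex program. It gives the leading constant of the critical dimension from a zero reference point, and it shows that splitting $d$ between the layers in proportion to their sizes loses all feature learning in this regime.
\end{abstract}

\section{Introduction}

In random low-dimensional reparameterization, the parameters of a network are generated from a latent vector $z\in\R^d$ by
\[
\theta(z)=\theta_0+Az,
\]
where $\theta_0\in\R^P$ is a reference point and $A\in\R^{P\times d}$ is a frozen random matrix. The smallest $d$ that gives good performance has been used to measure the difficulty of a task~\cite{li} and the benefit of pretraining~\cite{agha}. No optimizer can do better than
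\[
\rho(d):=\inf_{z\in\R^d}\cL(\theta_0+Az),
\]
where $\cL$ is the loss. The basic problem is to predict this quantity.

Larsen et al.~\cite{larsen} related $\rho(d)$ to the Gaussian width of the low-loss region, a relation that is two-sided for convex regions. Cheng et al.~\cite{cheng} gave a master formula that predicts $\rho(d)$ for a quadratic loss from its curvature and from the displacement between $\theta_0$ and a solution. They list the local quadratic model among their limitations. They also leave open the dimension $d_{\mathrm{gen}}$ needed for good predictive performance.

There is a specific reason why a local model may fail. To realize a useful displacement $v$, a random slice must also perturb every other coordinate with variance about $|v|^2/d$. The total displacement is then $\sqrt{P/d}$ times longer than $v$. A quadratic model charges nothing for the part of this perturbation that lies in flat directions. In a nonlinear network, that part activates idle neurons and changes the predictor.

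We compute this effect exactly for the population loss of wide two-layer ReLU networks. The main restrictions, stated in Section~\ref{sec:setup}, are high-dimensional concentrated inputs, a reference point with few pretrained neurons, and a latent dimension $d=O(\sqrt P)$ that stays away from integer powers of the input dimension. Under these restrictions our contributions are as follows.
\begin{itemize}
\item \textbf{Structure.} Every network of bounded $L^2$ norm on the slice behaves like the sum of a low-degree polynomial, a full-parameter network $f_u$, and Gaussian noise independent of the input and the label. The noise amplitude is at least $\sqrt{\tau_k}(s_0+|u-u_0|^2/d)$. Conversely, each bounded combination of this form is realized with high probability (Theorem~\ref{thm:main}).
\item \textbf{Prediction.} This gives $\rho(d)$ up to $o_{\Pp}(1)$ for all labels and all smooth coercive losses. For squared loss and a zero reference point it gives a sharp transition at an explicit dimension (Corollaries~\ref{cor:square} and~\ref{cor:critical}).
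\item \textbf{Allocation.} For squared loss without pretraining, layer-wise maps of comparable dimensions $d_1,d_2$ obey the same formula with $2\sqrt{d_1d_2}$ in place of $d$. For every other split that formula is a lower bound (Theorem~\ref{thm:layer}).
\end{itemize}

\section{Related Work}

\paragraph{Random slices of convex and quadratic losses.}
The geometric theory~\cite{larsen,cheng} rests on Gordon's escape theorem~\cite{gordon} and the conic kinematic formula~\cite{almt}. For quadratic problems, random projection is known to act like ridge regularization~\cite{dllm,bach24}. Our formula is a nonlinear counterpart of that equivalence. Montanari and Zhou~\cite{mz} bound the possible empirical distributions of the coordinates of a point in a random subspace of proportional dimension. Here $d/P\to0$, and the answer depends on a vanishing fraction of the coordinates.

\paragraph{Kernel methods and feature learning.}
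Ghorbani et al.~\cite{gmmm} showed that linearized networks in high dimension fit polynomials up to a degree set by the number of features. The polynomial term in our formula has the same origin, and our exclusion of integer powers of $D$ follows theirs. Rubin et al.~\cite{rubin} study the rare event that a network drawn from a Gaussian prior aligns with a target. For width $m$, they predict heuristically that about $\sqrt{m/D}$ neurons specialize for a bounded activation, and finitely many large ones for ReLU. This anticipates both the scale $\sqrt{mD}$ and our division into ordinary and exceptional neurons. It does not give the minimum over a slice, which to our knowledge has not previously been determined to leading order for a nonlinear network.

\paragraph{Norms of two-layer networks.}
Weight decay in a two-layer ReLU network is equivalent to an $\ell_1$ penalty on normalized neurons~\cite{nts}, which leads to the convex function classes of~\cite{barron,bach17}. We use this equivalence and Maurey's sampling argument~\cite{barron}. We also use Lindeberg's replacement method and the three-part spectral decomposition from proofs of the regularity lemma~\cite{tao}.

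\section{Methodology}

\subsection{Problem Setup and Assumptions}\label{sec:setup}

Let $(x,y)$ be a random input and label, where $x$ has law $\mu$ on the unit sphere of $\R^D$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. For vectors and tensors, $|\cdot|$ and a dot denote the Euclidean norm and inner product. With $\sigma(t)=\max\{t,0\}$, the network and its loss are
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),
\qquad
\cL(\theta)=\E\,\ell(f_\theta(x),y).
\]
Thus $P=m(D+2)$, and $f_{t\theta}=t^2f_\theta$ for $t\ge0$. The reference point is
\[
\theta_0=u_0+\sqrt{s_0}\,\xi_0,
\]
where $u_0$ is deterministic and the entries of $\xi_0$ and $A$ are independent standard Gaussians. Training from scratch corresponds to $u_0=0$.

Let $\cP_k\subset L^2(\mu)$ be the polynomials of degree at most $k$. Let $\Pi$ be the orthogonal projection onto $\cP_k$, and put $Q=I-\Pi$. For $p\in\cP_k$, let $\|p\|_{\mathrm c}^2$ be the minimum of $\sum_j|T_j|^2$ over all representations $p(x)=\sum_{j\le k}T_j\cdot x^{\otimes j}$.

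Fix an integer $k\ge1$ and constants $\eta>0$ and $C_0\ge1$. We let $D\to\infty$, and all other objects may depend on $D$.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Inputs.} We have $\E x=0$ and $\Var\psi(x)\le(C_0/D)\,\E|\nabla\psi(x)|^2$ for all smooth $\psi:\R^D\to\R$. Moreover, $\|p\|_{\mathrm c}^2\le C_0D^k\|p\|^2$ for all $p\in\cP_k$.
\item \emph{Dimensions.} We have $m\le D^{C_0}$ and $D^{k+\eta}\le d\le\min\{D^{k+1-\eta},C_0\sqrt P\}$.
\item \emph{Reference point.} We have $0\le s_0\le C_0$ and $|u_0|^2\le C_0\sqrt P$. The vector $u_0$ vanishes outside a set $J_0$ of $o(d/D)$ neurons.
\item \emph{Loss.} The function $\ell(\cdot,y)$ is $C^3$ with $|\ell''|,|\ell'''|\le C_0$, and $\E|\ell(0,y)|+\E\,\ell'(0,y)^2\le C_0$.
\end{enumerate}
We call the loss \emph{coercive} if $\ell(t,y)\ge t^2/C_0-e(y)$ for some $e$ with $\E e(y)\le C_0$.

\begin{remark}[Admissible inputs]
Assumption (A1) holds for every $k$ when $x$ is a normalized centered Gaussian vector whose covariance has bounded condition number. Indeed, write $x=Sv/|Sv|$, with $v$ uniform on the sphere and the singular values of $S$ of order one. This is a Lipschitz image of the sphere, so it inherits the Poincar\'e inequality. The even and odd parts of $p$ are orthogonal. On the sphere each equals $T\cdot x^{\otimes j}$, with $T$ symmetric and $j\in\{k-1,k\}$. Its squared norm is comparable to $D^{-j}\E(T\cdot(Sg)^{\otimes j})^2$ for standard Gaussian $g$. The top Hermite component bounds this below by $cD^{-j}|T|^2$.
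\end{remark}

\subsection{The Nonlinear Master Formula}

For standard Gaussian $(w,b)$ and unit vectors with $x\cdot x'=t$, the arc-cosine formula~\cite{cho} gives
\[
\E\,\sigma(w\cdot x+b)\sigma(w\cdot x'+b)
=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{\pi}
=\sum_{j\ge0}\kappa_jt^j,
\qquad r=\frac{1+t}2 .
\]
The coefficients are nonnegative, sum to one, and do not terminate. Put
\[
\tau_k:=\sum_{j>k}\kappa_j>0.
\]
For example, $\tau_1=\frac13-\frac{\sqrt3}{2\pi}\approx0.0577$.

\begin{definition}[Feasible pairs]
For $g\in L^2(\mu)$ and $s\ge0$, let
\[
\cR(g,s):=\E\,\ell\bigl(g(x)+s\sqrt{\tau_k}\,Z,\;y\bigr),
\]
where $Z\sim\mathcal N(0,1)$ is independent of $(x,y)$. The pair $(g,s)$ is \emph{feasible} if there are $u\in\R^P$ and $p\in\cP_k$ with
\[
g=f_u+p,\qquad s\ge s_0+\frac{|u-u_0|^2}{d}.
\]
\end{definition}

\begin{theorem}[Nonlinear master formula]\label{thm:main}
Assume \textup{(A1)--(A4)} and fix $M,\delta>0$.
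\begin{enumerate}[label=\textup{(\roman*)}]
\item With probability tending to one, every $z$ with $\|f_{\theta(z)}\|\le M$ has a feasible pair $(g,s)$ such that $|\cL(\theta(z))-\cR(g,s)|\le\delta$.
\item Let $(g,s)$ be a deterministic feasible pair with $\|g\|,s\le M$. With probability tending to one, some $z$ satisfies $|\cL(\theta(z))-\cR(g,s)|\le\delta$.
\item If the loss is coercive, then
\[
\rho(d)=\inf_{(g,s)\ \mathrm{feasible}}\cR(g,s)+o_{\Pp}(1).
\]
\end{enumerate}
The pair in \textup{(i)} and the vector in \textup{(ii)} can be chosen without reference to the labels or the loss.
\end{theorem}

\paragraph{Implications of the theorem.}
Polynomials of degree at most $k$ cost nothing. Any further change of the predictor is paid for in noise, at a rate set by the squared distance in parameter space. No choice of $z$ can cancel this noise or correlate it with the labels.

The proof divides the neurons by the size of their output weights. Appendix~\ref{app:noise} shows that the ordinary neurons produce Gaussian noise, with a failure probability small enough for a union bound over the slice. Appendix~\ref{app:outer} shows that the exceptional neurons act through boundedly many input directions. They therefore involve only $o(d)$ coordinates, and the slice can place squared norm at most about $d|z|^2$ on these. Appendix~\ref{app:inner} constructs a point that uses this whole budget.

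\subsection{Critical Dimension}

From now on, in the main text, $\cL(\theta)=\|f_\theta-f^\star\|^2$ for a target with $\|f^\star\|\le C_0$. An \emph{atom} is a function $\sigma(\sqrt D\,v\cdot x+b)$ with $|v|=1$ and $b\in\R$. For $B\ge0$ and $d'>0$, define
\begin{align*}
\Delta(B)&:=\inf\Bigl\{\bigl\|Q\bigl(f^\star-\textstyle\sum_ic_ih_i\bigr)\bigr\|:\ h_i\text{ atoms},\ \sum_i|c_i|\le B\Bigr\},\\
\cE(d')&:=\min_{B\ge0}\Bigl\{\Delta(B)^2+\tau_k\bigl(s_0+2B\sqrt P/d'\bigr)^2\Bigr\}.
\end{align*}
Both optimization problems are convex.

\begin{corollary}[Squared loss]\label{cor:square}
Under \textup{(A1)--(A3)},
\begin{equation}\label{eq:master}
\rho(d)=\inf_{u\in\R^P}\Bigl\{\|Q(f^\star-f_u)\|^2+\tau_k\Bigl(s_0+\frac{|u-u_0|^2}{d}\Bigr)^2\Bigr\}+o_{\Pp}(1).
\end{equation}
If $u_0=0$, then $\rho(d)=\cE(d)+o_{\Pp}(1)$.
\end{corollary}

\begin{corollary}[Sharp transition]\label{cor:critical}
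Assume \textup{(A1)} and $\theta_0=0$. Fix $0<\varepsilon<\liminf\|Qf^\star\|^2$, and suppose that
\[
d_\varepsilon:=2\sqrt{\tau_kP}\;\inf_{B:\,\Delta(B)^2<\varepsilon}\frac{B}{\sqrt{\varepsilon-\Delta(B)^2}}
\]
satisfies \textup{(A2)}. For fixed $\delta\in(0,1)$, the probability that the slice contains a point of loss at most $\varepsilon$ tends to one if $d=\lceil(1+\delta)d_\varepsilon\rceil$, and to zero if $d=\lfloor(1-\delta)d_\varepsilon\rfloor$.
\end{corollary}

\subsection{Layer-Wise Latent Dimensions}

A layer-wise map uses one Gaussian matrix with $d_1\ge1$ columns for the hidden parameters $(w_j,b_j)_j$, and an independent one with $d_2\ge1$ columns for $(a_j)_j$. Let $\rho(d_1,d_2)$ be the infimum of the squared loss on the resulting slice.

\begin{theorem}[Layer-wise maps]\label{thm:layer}
Assume \textup{(A1)--(A3)} with $d=d_1+d_2$ and $u_0=0$. Then
\[
\rho(d_1,d_2)\ge\cE\bigl(2\sqrt{d_1d_2}\bigr)-o_{\Pp}(1).
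\]
If $d_1/d_2$ is bounded away from zero and infinity, equality holds up to $o_{\Pp}(1)$.
\end{theorem}

The equal split is therefore asymptotically optimal, and it matches the global map. The default allocation in~\cite{cheng} is proportional to layer size, so that $d_2\approx d/(D+2)$. Then $\sqrt{d_1d_2}=o(\sqrt P)$, and the loss is at least $\|Qf^\star\|^2+\tau_ks_0^2-o_{\Pp}(1)$. This is no better than the best polynomial of degree $k$.

\section{Worked Examples}

In this section $s_0=0$ and $D^{k+2\eta}\le\sqrt P\le D^{k+1-2\eta}$, and $d$ has order $\sqrt P$.

\paragraph{Example 1: one neuron from scratch.}
Let $f^\star=\sigma(\sqrt D\,v\cdot x+b)$ be an atom that maximizes $\gamma=\|Qf^\star\|^2$. Appendix~\ref{app:cor} checks that $\gamma\ge\tau_k-o(1)$ and $|b|\le C$. The triangle inequality gives $\Delta(B)=\sqrt\gamma\,(1-B)_+$. Hence, for fixed $\varepsilon<\tau_k$,
\[
\rho(d)=\Bigl(\frac1\gamma+\frac{d^2}{4\tau_kP}\Bigr)^{-1}+o_{\Pp}(1),
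\qquad
d_\varepsilon=2\sqrt{\tau_kP\Bigl(\frac1\varepsilon-\frac1\gamma\Bigr)}.
\]
Compare this with the quadratic model at the exact solution that has one nonzero neuron. The Gauss--Newton matrix there has rank at most $D+2$, so the predictor of~\cite{cheng} returns at most $D+2$. The true critical dimension is larger by a power of $D$.

\paragraph{Example 2: the same neuron after pretraining.}
Let $u_0$ consist of the single neuron $(mD)^{1/4}(1,v_0,b/\sqrt D)$, which computes the atom with direction $v_0$. Let $|v-v_0|>0$ be fixed. In~\eqref{eq:master}, take $u$ to be the same neuron with $v$ in place of $v_0$. This gives
\[
\rho(d)\le\tau_kP\,|v-v_0|^4/d^2+o_{\Pp}(1).
\]
A dimension of $(1+\delta)|v-v_0|^2\sqrt{\tau_kP/\varepsilon}$ now suffices. For small $\varepsilon$, this is about $|v-v_0|^2/2$ times the dimension needed from scratch.

\section{Discussion and Conclusion}

\paragraph{The latent dimension is a regularization parameter.}
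From a zero reference point, the slice attains the value of regression over atoms with the penalty $(4\tau_kP/d^2)(\sum_i|c_i|)^2$ and a free polynomial. Within one range in (A2), width and latent dimension enter only through $P/d^2$. Adding idle neurons to a network therefore raises the dimension needed for the same nonpolynomial target.

\paragraph{Initialization leaves a loss floor.}
Formula~\eqref{eq:master} is at least $\tau_ks_0^2$. In the regime studied, the slice can remove the low-degree part of the initial random function but cannot reduce the rest.

\paragraph{Limitations and future directions.}
The results concern the infimum of the population loss. The lower bounds apply to every optimizer, but we do not show that gradient descent attains the upper bounds. The statements are asymptotic, with no rates, and we report no experiments. We do not treat deeper networks, Hadamard maps, pretraining spread over all neurons, the range $d\gg\sqrt P$, or $d$ near an integer power of $D$.

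\paragraph{Conclusion.}
Under (A1)--(A3), minimizing the squared loss of a two-layer ReLU network over a Gaussian slice has the same asymptotic value as an explicit penalized problem over all parameters. This determines, for this model, how predictive performance depends on the latent dimension.

\appendix
\numberwithin{equation}{section}

\section{Gaussian Noise from the Ordinary Neurons}\label{app:noise}

\subsection{Conventions and standard facts}

Constants $C,c$ depend only on $k,\eta,C_0,M$ unless marked otherwise, and $D$ is sufficiently large. ``With high probability'' means with probability tending to one. Put $\Lambda=\lceil\log D\rceil$. By (A2),
\[
m\ge cdD^{\eta},\qquad \log P\le C\Lambda,\qquad \dim\cP_k\le(D+1)^k=o(d).
\]
We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Under (A1), a $K$-Lipschitz function of $x$ has variance at most $C_0K^2/D$, and $\E|v\cdot x|^q\le C_q(|v|/\sqrt D)^q$ for $q\ge1$~\cite{ledoux}.
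\item If a set has standard Gaussian measure at least $1/2$, its open $R$-neighborhood has measure at least $1-e^{-R^2/2}$~\cite{ledoux}.
\item For $q\le n$, the singular values of a standard Gaussian $q\times n$ matrix lie within $\sqrt q+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$~\cite{ds}.
\item On Gaussian polynomials of degree at most $j$, the $L^q$ norm is at most $C_{j,q}$ times the $L^2$ norm~\cite{janson}.
\item A centered variable $Y$ of subexponential norm at most $K$ satisfies $\E e^{\lambda Y}\le e^{C\lambda^2K^2}$ for $|\lambda|\le c/K$~\cite{vershynin}.
\end{enumerate}

Write $\omega=(w,b)$ and $\varphi_\omega(x)=\sigma(w\cdot x+b)$. Since $|x|=1$, fact (F1) gives
\begin{equation}\label{eq:basic}
\|Q\varphi_\omega\|\le\frac{C|w|}{\sqrt D},\qquad
\|Qf_u\|\le\sqrt{\Var f_u}\le\frac{C|u|^2}{\sqrt P},\qquad
|f_u(x)|\le\frac{|u|^2}{\sqrt m}.
\end{equation}
By (A4), $\cR$ is Lipschitz on bounded subsets of $L^2(\mu)\times[0,\infty)$, uniformly in $D$. Also $\cL(\theta)=\cR(f_\theta,0)$.

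\begin{lemma}[High-degree kernels]\label{lem:kernel}
Let $1\le q\le k$, and let $K$ be the integral operator with kernel $\sum_{j>q}c_j(x\cdot x')^j$, where $c_j\ge0$ and $\sum_jc_j\le1$. Then $\|K\|_{\mathrm{HS}}\le CD^{-(q+1)/2}$. If $r\perp\cP_q$, then $\langle r,Kr\rangle\le CD^{-q-1}\|r\|^2$.
\end{lemma}

\begin{proof}
The kernel is bounded by $|x\cdot x'|^{q+1}$, so (F1) gives the first claim. For the same reason, the terms with $j\ge2q+2$ together have Hilbert--Schmidt norm at most $CD^{-q-1}$.

For $j<2q+2$, the quadratic form of $(x\cdot x')^j$ at $r$ is $\sup_{|T|=1}\langle r,\psi_T\rangle^2$, where $\psi_T(x)=T\cdot x^{\otimes j}$. Choose a polynomial $p$ of degree at most $q$ with $\E\nabla^i(\psi_T-p)=0$ for $0\le i\le q$. This is a triangular system, solved from the top degree down. Applying the Poincar\'e inequality $q+1$ times gives
\[
\|\psi_T-p\|^2\le(C_0/D)^{q+1}\,\E|\nabla^{q+1}\psi_T|^2\le CD^{-q-1}.
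\]
Finally, $\langle r,\psi_T\rangle=\langle r,\psi_T-p\rangle$.
\end{proof}

Expand $\sigma(t+b)=\sum_jh_j(b)\He_j(t)/\sqrt{j!}$ in Hermite polynomials. For standard Gaussian $w$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E_w\,\varphi_\omega(x)\varphi_\omega(x')=\sum_{j\ge0}h_j(b)^2(x\cdot x')^j,
\qquad\sum_{j\ge1}h_j(b)^2\le1 .
\end{equation}
Thus $\kappa_j=\E h_j(b)^2$ for standard Gaussian $b$.

Let $\varphi_\omega^{>}$ be $\varphi_\omega$ with the terms $j\le k$ removed. For standard Gaussian $\omega$, the law of $\varphi^>_\omega(x)$ depends on neither $x$ nor $D$, and its second moment is $\tau_k$. The removed terms lie in $\cP_k$, so $Q\varphi_\omega=Q\varphi^>_\omega$. Lemma~\ref{lem:kernel}, applied to $K=\sum_{j>k}\kappa_j(x\cdot x')^j$, gives
\begin{equation}\label{eq:high}
\E\|Q\varphi_\omega-\varphi^>_\omega\|^2=\operatorname{tr}(\Pi K)\le\sqrt{\dim\cP_k}\;\|K\|_{\mathrm{HS}}\le CD^{-1/2}.
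\end{equation}

\subsection{One neuron}

Let $\bar a$ denote $a$ clipped to $[-\Lambda^2,\Lambda^2]$. For a standard Gaussian neuron $(a,\omega)$, put $X=\bar a\,Q\varphi_\omega$.

\begin{lemma}[Exponential moment]\label{lem:mgf}
If $\|r\|\le1$ and $|\lambda|\le d\Lambda^2/\sqrt m$, then $\E e^{\lambda\langle r,X\rangle}\le\exp(C\lambda^2D^{-k-1})$.
\end{lemma}

\begin{proof}
We may replace $r$ by $Qr$. Put $\phi(w,b)=\langle r,\varphi_\omega\rangle$. By~\eqref{eq:mehler} and Lemma~\ref{lem:kernel}, $\E\phi^2\le CD^{-k-1}$. We claim that for every $b$ and every $R\ge1$,
\begin{equation}\label{eq:tail}
\Pp_w\bigl(|\phi(w,b)|>Ct^{6/5}\bigr)\le e^{-R^2/2},\qquad t:=R/\sqrt D.
\end{equation}
The point is that the exponent exceeds one, which is all that Lipschitz concentration would give.

Let $G(w)=\E_x[r(x)\,x\,\mathbf 1\{w\cdot x+b>0\}]$. Then $\E_w|G|^2$ is the quadratic form at $r$ of the kernel
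\[
(x\cdot x')\;\Pp_w(w\cdot x+b>0,\ w\cdot x'+b>0).
\]
By Mehler's formula, this is a power series in $x\cdot x'$ with nonnegative coefficients of sum at most one. Since $r\perp\cP_1$, Lemma~\ref{lem:kernel} with $q=1$ gives $\E_w|G|^2\le CD^{-2}$. In the same way, $\E_w\phi^2\le CD^{-2}$. Also, $w\cdot x$ is standard Gaussian for each $x$. By Markov's inequality, with probability at least $1/2$ over $w$,
\[
|\phi(w,b)|\le C/D,\qquad|G(w)|\le C/D,\qquad\mu\bigl(|w\cdot x+b|\le t^{4/5}\bigr)\le Ct^{4/5}.
\]
For such $w$ and $|v|\le R$, first-order expansion of $\sigma$ gives
\[
|\phi(w+v,b)|\le\frac{C(1+R)}D+\bigl\|(v\cdot x)\,\mathbf 1\{|w\cdot x+b|\le|v\cdot x|\}\bigr\|.
\]
The first term is at most $Ct^{6/5}$, since $t\ge D^{-1/2}$. For the second, split according to whether $|v\cdot x|\le t^{4/5}$. Its square is at most
\[
t^{8/5}\cdot Ct^{4/5}+t^{-8/5}\,\E(v\cdot x)^4\le Ct^{12/5}.
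\]
Now (F2) proves~\eqref{eq:tail}.

The variable $\bar a$ is symmetric and independent of $\phi$, with $\E\bar a^2\le1$. Hence
\[
\E e^{\lambda\bar a\phi}\le1+\lambda^2\,\E\bigl[\phi^2e^{|\lambda|\Lambda^2|\phi|}\bigr].
\]
By (A2), $|\lambda|\le C\sqrt D\Lambda^2$. At level $R$ in~\eqref{eq:tail}, the exponent is therefore at most $C\Lambda^4D^{-1/10}R^{6/5}$. For $R=D^{1/20}$ this is at most one, so the values of $|\phi|$ below this level contribute at most $e\,\E\phi^2$. Summing over the levels $R=D^{1/20}+i$, $i\ge0$, the remaining values contribute at most
\[
\sum_RC(R+1)^{12/5}\exp\bigl((R+1)^{6/5}-R^2/2\bigr)\le e^{-cD^{1/10}}.\qedhere
\]
\end{proof}

\subsection{Many neurons}

For a set $I$ of neurons and a parameter vector $\xi=(a_j,\omega_j)_j$, put
\[
N_I(\xi):=m^{-1/2}\sum_{j\in I}\bar a_j\,Q\varphi_{\omega_j}.
\]

\begin{lemma}[Gaussian replacement]\label{lem:noise}
Fix $\delta\in(0,1)$. Let $|I|=(1-o(1))m$, and let $\xi$ be standard Gaussian. Uniformly over deterministic $g,s$ with $\|g\|\le M$ and $0\le s\le M$,
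\[
\Pp\bigl(|\cR(g+sN_I(\xi),0)-\cR(g,s)|>\delta\bigr)\le e^{-c_\delta d\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $m'=|I|$, and write $N_n=m^{-1/2}(X_1+\dots+X_n)$ for $n\le m'$, with independent copies $X_j$ of $X$. Call an event negligible if its probability is at most $e^{-c_\delta d\Lambda^2}$. We use two concentration bounds.

\emph{Linear terms.} Suppose that $r_n$ is determined by $X_1,\dots,X_{n-1}$ and that $\|r_n\|\le1$. Apply Lemma~\ref{lem:mgf} conditionally, with $\lambda=\pm d\Lambda^2/\sqrt m$. For fixed $\delta'>0$,
\begin{equation}\label{eq:lin}
\Pp\Bigl(\Bigl|m^{-1/2}\sum_n\langle r_n,X_n\rangle\Bigr|>\delta'\Bigr)
\le2\exp\bigl(-\delta'd\Lambda^2+Cd^2\Lambda^4D^{-k-1}\bigr).
\end{equation}
This is negligible because $d\le D^{k+1-\eta}$.

\emph{Quadratic terms.} Suppose that $S_n$ is adapted and $|S_n|\le C(1+\|X_n\|^2)$. By~\eqref{eq:basic}, its conditional subexponential norm is at most $C\Lambda^4$. Write $\E_{n-1}$ for expectation given $X_1,\dots,X_{n-1}$. By (F5),
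\begin{equation}\label{eq:quad}
\Pp\Bigl(\Bigl|m^{-1}\sum_n(S_n-\E_{n-1}S_n)\Bigr|>\delta'\Bigr)\le2\exp(-c\delta'^2m/\Lambda^8).
\end{equation}
This is negligible because $m\ge cdD^\eta$.

\emph{The partial sums stay bounded.} Let $T$ be the first $n$ with $\|N_n\|>3$, or $m'$ if there is none. Then
\[
\|N_T\|^2=\frac2{\sqrt m}\sum_n\bigl\langle N_{n-1}\mathbf 1\{n\le T\},X_n\bigr\rangle+\frac1m\sum_{n\le T}\|X_n\|^2 .
\]
Since $\E\|X\|^2\le1$, the bounds~\eqref{eq:lin} and~\eqref{eq:quad} show that this is at most $4$ outside a negligible event. Outside that event, $\max_n\|N_n\|\le3$.

\emph{Replacement.} Put $v(x)=\E X(x)^2$. By~\eqref{eq:high}, $X-a\varphi_\omega^>$ tends to zero in $L^2$ jointly in $(a,\omega,x)$. Consequently $\|\sqrt v-\sqrt{\tau_k}\|\to0$, and both $X(x)^2$ and $v(x)Z^2$ are uniformly integrable as $D\to\infty$. With expectation over $(x,y,Z)$ only, define
\[
Y_n=\E\,\ell\Bigl(g+sN_n+s\sqrt{(m'-n)v/m}\;Z,\;y\Bigr).
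\]
Then $Y_{m'}=\cR(g+sN_I,0)$ and $Y_0=\cR(g,s)+o(1)$.

Let $U_n=g+sN_{n-1}+s\sqrt{(m'-n)v/m}\,Z$. We obtain $Y_n$ by adding $sX_n/\sqrt m$ to $U_n$. We obtain $Y_{n-1}$ by adding $s\sqrt{v/m}\,Z'$, where $Z'$ is a new standard Gaussian. Taylor expansion about $U_n$ gives
\[
Y_n-Y_{n-1}=\frac s{\sqrt m}\langle r_n,X_n\rangle+\frac{S_n}m,
\qquad r_n(x)=\E_{y,Z}[\ell'(U_n,y)\mid x],
\]
with $\|r_n\|\le C(1+\|N_{n-1}\|)$ and $|S_n|\le C(1+\|X_n\|^2)$. The two second-order terms have the same conditional mean. Thus, with $F(t)=t^2\min\{1,|t|/\sqrt m\}$,
\[
|\E_{n-1}S_n|\le C\,\E F(X(x))+C\,\E F\bigl(\sqrt{v(x)}\,Z\bigr)=o(1)
\]
by uniform integrability. Sum over $n$. Apply~\eqref{eq:lin} to a constant multiple of $r_n\mathbf 1\{\|N_{n-1}\|\le3\}$, and apply~\eqref{eq:quad} to $S_n$.
\end{proof}

\section{Decomposition of Every Point of the Slice}\label{app:outer}

\subsection{Two deterministic lemmas}

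A \emph{mixture of mass $\beta$} is a constant plus a function $\beta\,\E[\varsigma\,\sigma(v\cdot x+b)]$. The expectation is over a random sign $\varsigma$, unit vector $v$ and bounded bias $b$. For example, $\sum_jc_j\sigma(w_j\cdot x+b_j)$ is a mixture of mass $\sum_j|c_j||w_j|$.

For a matrix $W$, let $|W|_{(R)}$ be the Euclidean norm of its $R$ largest singular values. Equivalently, it is the maximum of $|W\pi|$ over orthogonal projections $\pi$ of rank $R$.

\begin{lemma}[Boundedly many directions suffice]\label{lem:spike}
For every $\delta\in(0,1)$ there is $R=R(\delta,C_0)$ with the following property. Let $c,b\in\R^n$ and $W\in\R^{n\times D}$, and put $\beta=|c|\,|W|_{(R)}$. Then $H(x)=c\cdot\sigma(Wx+b)$ is within $C\delta\beta/\sqrt D$ in $L^2(\mu)$ of a mixture of mass at most $\beta$.
\end{lemma}

\begin{proof}
Let $\pi$ be a projection of rank at most $q$. By (F1), $\E|\sqrt D\pi x|^4\le Cq^2$. Taking a fine net of a large ball, we obtain a set $\mathcal N$ in the range of $\pi$ such that
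\[
\E\operatorname{dist}(\pi x,\mathcal N)^2\le\delta^2/D.
\]
Its cardinality is at most a number $n(q)$ that depends only on $q,\delta,C_0$. Define $R_0=1$ and $R_{i+1}=R_i+\lceil C_0n(R_i)/\delta^2\rceil$, and let $R=R_{\lceil\delta^{-2}\rceil}$.

The case $\beta=0$ is trivial. By homogeneity we may assume that $|c|=1$ and $|W|_{(R)}=\sqrt D$. For some $i<\lceil\delta^{-2}\rceil$, the squared singular values with indices in $(R_i,R_{i+1}]$ sum to at most $\delta^2D$. Let $\pi_1,\pi_2,\pi_3$ project onto the right singular vectors with indices before, inside and after this interval. Then
\[
|W\pi_1|\le\sqrt D,\qquad|W\pi_2|\le\delta\sqrt D,\qquad\|W\pi_3\|_{\mathrm{op}}^2\le D/R_{i+1}.
\]
For $e$ in the range of $\pi_1$, put
\[
G(e,x)=c\cdot\sigma(We+W\pi_3x+b),\qquad\bar G(e)=\E_{x'\sim\mu}G(e,x').
\]
We have $|H(x)-G(\pi_1x,x)|\le|W\pi_2x|$, and the right side has $L^2$ norm at most $C\delta$.

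For fixed $e$, fact (F1) gives $\Var G(e,x)\le C_0/R_{i+1}$. Both $G$ and $\bar G$ are $\sqrt D$-Lipschitz in $e$. Round $\pi_1x$ to the set $\mathcal N$ for $\pi_1$, and bound the maximum squared deviation over $\mathcal N$ by the sum. This gives
\[
\|G(\pi_1x,x)-\bar G(\pi_1x)\|\le2\delta+\sqrt{C_0n(R_i)/R_{i+1}}\le3\delta .
\]
Finally, if $w_j$ are the rows of $W$, then
\[
\bar G(\pi_1x)=\sum_jc_j\,\E_{x'}\,\sigma\bigl(\pi_1w_j\cdot x+b_j+w_j\cdot\pi_3x'\bigr).
\]
This is a mixture of mass $\sum_j|c_j||\pi_1w_j|\le|c|\,|W\pi_1|\le\beta$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $H$ be a mixture of mass at most $\alpha_1\alpha_2$, where $\alpha_1,\alpha_2\ge0$. On any $\Lambda$ prescribed neurons there is a parameter vector $u$ with
\[
\|Q(m^{-1/2}H-f_u)\|\le C\alpha_1\alpha_2/\sqrt{P\Lambda}.
\]
Its hidden part has norm at most $(1+\Lambda^2/D)\alpha_1$, and its output part has norm at most $\alpha_2$.
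\end{lemma}

\begin{proof}
Decrease $\alpha_2$ until the mass equals $\alpha_1\alpha_2$. Replace the expectation in $H$ by the average of $\Lambda$ independent samples $(\varsigma_i,v_i,b_i)$. By~\eqref{eq:basic}, some outcome has error at most $C\alpha_1\alpha_2/\sqrt{D\Lambda}$ after applying $Q$.

The function $\sigma(v\cdot x+b)$ differs from an affine function by at most $(|v\cdot x|-|b|)_+\le(v\cdot x)^2/|b|$. Therefore
\begin{equation}\label{eq:bias}
\|Q\sigma(v\cdot x+b)\|\le C/(D|b|).
\end{equation}
Discarding the samples with $|b_i|>\Lambda/\sqrt D$ thus adds an error of at most $C\alpha_1\alpha_2/(\Lambda\sqrt D)$. For each remaining sample, take $a_i=\varsigma_i\alpha_2/\sqrt\Lambda$ and $\omega_i=\alpha_1(v_i,b_i)/\sqrt\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

It suffices to obtain an error $C\delta$ for small $\delta$. Let $R$ be as in Lemma~\ref{lem:spike}. Fix $J_1\supset J_0$ with $|J_1\setminus J_0|=\Lambda$, and let $I$ be the complement of $J_0$.

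Put $s=s_0+|z|^2$. If $s=0$, take the pair $(f_{u_0},0)$. Otherwise
\[
\theta(z)=u_0+\sqrt s\,\xi,\qquad\xi=\Gamma\zeta,\qquad\Gamma=[\xi_0,A],\qquad\zeta=(\sqrt{s_0},z)/\sqrt s .
\]
Here $\zeta$ is a unit vector in $\R^{d+1}$. For fixed $\zeta$, the vector $\Gamma\zeta$ is standard Gaussian. With high probability, $\|\Gamma\|_{\mathrm{op}}\le3\sqrt P$.

\emph{Step 1: uniform replacement.} For a large constant $M'$, let $\mathcal C$ be the set of functions $g=f_u+p$ such that $u$ is supported on $J_1$, $|u|^2\le M'\sqrt P$, $p\in\cP_k$ and $\|g\|\le M'$. We claim that with high probability,
\begin{equation}\label{eq:uniform}
|\cR(g+tN_I(\Gamma\zeta),0)-\cR(g,t)|\le\delta
\quad\text{for all }g\in\mathcal C,\ 0\le t\le M',\ |\zeta|=1,
\end{equation}
both for $\ell$ and for the loss that squares its first argument.

The parameters $(u,p,t,\zeta)$ range over a set of dimension $O(d)$ and diameter polynomial in $D$. When $\|\Gamma\|_{\mathrm{op}}\le3\sqrt P$, the left side has a Lipschitz constant polynomial in $D$. A net of size $e^{Cd\Lambda}$ therefore suffices, and Lemma~\ref{lem:noise} permits the union bound.

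\emph{Step 2: the budget.} Let $J\subset I$ have at most $n_0=\lceil d/\Lambda^2\rceil$ elements, and let $\pi$ be a projection of rank $R$. Let $V=V(J,\pi)\subset\R^P$ be the subspace that records all coordinates of the neurons in $J_0$, together with $a_j$ and $\pi w_j$ for $j\in J$. Write $\proj_V$ for the projection onto it. Then $\dim V=o(d)$. By (F3), outside probability $4e^{-\delta^2d/2}$,
\[
\|\proj_VA\|_{\mathrm{op}}\le(1+2\delta)\sqrt d,\qquad|\proj_V\xi_0|\le2\delta\sqrt d.
\]
There are $e^{O(d/\Lambda)}$ sets $J$. The projections have a $P^{-1}$-net in operator norm of size $e^{CRD\Lambda}=e^{o(d)}$. Hence, with high probability,
\begin{equation}\label{eq:budget}
|\proj_{V(J,\pi)}\xi|\le\sqrt d\,\bigl(|z|/\sqrt s+5\delta\bigr)\quad\text{for all }J,\pi,z.
\end{equation}

\emph{Step 3: the decomposition.} Fix any $z$ and write $\xi=(a_j,w_j,b_j)_j$. Let $J=\{j\in I:|a_j|>\Lambda^2\}$. If $J$ had $n_0$ elements or more, a subset of size $n_0$ would violate~\eqref{eq:budget}. So $|J|<n_0$.

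Put $c=(a_j-\bar a_j)_{j\in J}$, and let $W$ and $b$ collect the hidden parameters of $\xi$ on $J$. Let $\theta_{J_0}$ be the restriction of $\theta(z)$ to $J_0$. Then
\[
Qf_{\theta(z)}=Qf_{\theta_{J_0}}+\frac s{\sqrt m}\,Q\bigl[c\cdot\sigma(Wx+b)\bigr]+sN_I(\xi).
\]
Apply Lemma~\ref{lem:spike} to the bracket. Then apply Lemma~\ref{lem:compress} on $J_1\setminus J_0$, with $\alpha_1=|W|_{(R)}$ and $\alpha_2=|c|$, to obtain a vector $u'$. By~\eqref{eq:budget}, $\alpha_1\alpha_2\le Cd\le C\sqrt P$. With $u=\theta_{J_0}+\sqrt s\,u'$, we get
\begin{equation}\label{eq:decomp}
\|Qf_{\theta(z)}-Qf_u-sN_I(\xi)\|\le C\delta s.
\end{equation}
Choose $\pi$ with $|W\pi|=|W|_{(R)}$. Since $|c_j|\le|a_j|$, we have $|u-u_0|^2\le(1+o(1))\,s\,|\proj_{V(J,\pi)}\xi|^2$. Thus~\eqref{eq:budget} gives
\begin{equation}\label{eq:feas}
s_0+|u-u_0|^2/d\le(1+C\delta)s.
\end{equation}

\emph{Step 4: bounding the scale.} Suppose that $s\ge1$. By (A3) and~\eqref{eq:feas}, $|u|^2/s\le C\sqrt P$. By~\eqref{eq:basic}, the function $Qf_u/s=Qf_{u/\sqrt s}$ lies in $\mathcal C$. The squaring loss in~\eqref{eq:uniform} gives
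\[
\|Qf_u/s+N_I(\xi)\|^2\ge\tau_k-\delta.
\]
For small $\delta$, \eqref{eq:decomp} now yields $\|f_{\theta(z)}\|\ge s\sqrt{\tau_k}/2$. Hence $\|f_{\theta(z)}\|\le M$ forces $s\le1+2M/\sqrt{\tau_k}$.

For such $z$, put $g=Qf_u+\Pi f_{\theta(z)}$. If $M'$ is large enough, then $g\in\mathcal C$ and $s\le M'$. By~\eqref{eq:decomp} and~\eqref{eq:uniform}, $|\cL(\theta(z))-\cR(g,s)|\le C\delta$. The pair $(g,(1+C\delta)s)$ is feasible by~\eqref{eq:feas}, and this change of $s$ moves $\cR$ by at most $C\delta$. \qed

\section{Realization of Every Feasible Pair}\label{app:inner}

\subsection{Prescribing coordinates and fitting polynomials}

\begin{lemma}[Prescribing coordinates]\label{lem:plant}
Let $A'$ be a standard Gaussian $P\times n$ matrix, with $n\to\infty$. Let $V$ be a subspace of dimension $o(n)$, and let $v\in V$ and $t>0$. There is a vector $z$ of norm $t$ such that $\proj_{V^\perp}A'z/t$ is exactly standard Gaussian on $V^\perp$. If $|v|\le(1-c)t\sqrt n$ for a fixed $c>0$, then also $\proj_VA'z=v$ with high probability.
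\end{lemma}

\begin{proof}
If $\proj_VA'z=v$ has a solution of norm at most $t$, take the solution of least norm and add a vector in the kernel to make the norm exactly $t$. Otherwise take a fixed vector of norm $t$. This choice depends only on $\proj_VA'$, which is independent of $\proj_{V^\perp}A'$. Under the stated bound on $|v|$, fact (F3) shows that the first case occurs with high probability.
\end{proof}

\begin{lemma}[Polynomial readout]\label{lem:read}
Let $\delta\le s\le M+1$ and $0<t\le1$. Let $\omega\sim\mathcal N(0,sI_{D+1})$, and let $\omega'-\omega\sim\mathcal N(0,t^2I_{D+1})$ be independent of $\omega$. There is a linear map $p\mapsto\chi_p$ on $\cP_k$ such that
\[
\E[\chi_p(\omega)\varphi_{\omega'}]=p,\qquad(\E|\chi_p(\omega)|^q)^{1/q}\le C_{q,\delta}\|p\|_{\mathrm c}\quad(q\ge2).
\]
\end{lemma}

\begin{proof}
The tensors $T_j$ that attain $\|p\|_{\mathrm c}$ depend linearly on $p$. Let $T$ be the symmetrization of $\sum_jT_j\otimes e_{D+1}^{\otimes(2k-j)}$. With $\tilde x=(x,1)$, we have $T\cdot\tilde x^{\otimes2k}=p(x)$ and $|T|\le\|p\|_{\mathrm c}$.

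Let $\He_{2k}$ now denote the Hermite tensor, and let $\psi$ be the density of $\omega'\cdot\tilde x\sim\mathcal N(0,2(s+t^2))$. The distribution $\sigma''$ is the point mass at zero, so Gaussian integration by parts gives
\[
\E\bigl[\bigl(T\cdot\He_{2k}(\omega/\sqrt s)\bigr)\,\sigma(\omega'\cdot\tilde x)\bigr]=s^k\psi^{(2k-2)}(0)\;p(x).
\]
The factor $s^k\psi^{(2k-2)}(0)$ does not depend on $x$ and has modulus at least $c_\delta$. Define $\chi_p$ by dividing $T\cdot\He_{2k}(\omega/\sqrt s)$ by it. This Hermite polynomial has second moment $(2k)!\,|T|^2$, and (F4) bounds the higher moments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Again it suffices to obtain an error $C\delta$ with $\delta<1$. Let $u$ witness the feasibility of $(g,s)$, and let $J_1$ be as before. Apply Lemma~\ref{lem:compress} to the neurons of $u$ outside $J_0$, taking $\alpha_1,\alpha_2$ to be the norms of their hidden and output parts. We obtain $\hat u$, supported on $J_1$, with
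\[
|\hat u-u_0|^2\le(1+o(1))(s-s_0)d,\qquad\|Q(g-f_{\hat u})\|=o(1).
\]
Let $V$ be the coordinate subspace of the neurons in $J_1$, so that $\dim V=o(d)$. Sums below run over the $m'=m-|J_1|$ other neurons. Reserve $\lfloor\delta d/(2M+2)\rfloor$ columns of $A$ for the second step.

\emph{Step 1: placing the exceptional neurons.} Put $s'=s+\delta$. Condition on $\theta_0$, and apply Lemma~\ref{lem:plant} to the $n$ unreserved columns, with $v=\hat u-\proj_V\theta_0$ and $t^2=s'-s_0$. Its hypothesis holds with high probability, because
\[
|v|^2\le(s-s_0+o_{\Pp}(1))\,d,\qquad t^2n\ge(s-s_0+\delta/2)\,d.
\]
We reach a point of the slice that equals $\hat u$ on $V$ with high probability. Its other coordinates $(a_j,\omega_j)$ are exactly independent $\mathcal N(0,s')$ variables.

\emph{Step 2: correcting the polynomial part.} The polynomial that must be added is
\[
p=p_0-m^{-1/2}\sum_ia_i\Pi\varphi_{\omega_i},\qquad p_0=\Pi(g-f_{\hat u}).
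\]
By~\eqref{eq:basic}, $p_0$ is a constant of size $O(\sqrt D)$ plus a polynomial of norm $O(1)$. Hence $\|p_0\|_{\mathrm c}^2\le CD^k$. Let $t=D^{-\eta/4}$, and take $\chi$ from Lemma~\ref{lem:read} with variance $s'$. Define a change $\nu$ of the output weights by
\[
\nu_j=\frac{\sqrt m}{m'}\,\chi_p(\omega_j).
\]
Let $\omega_j'$ be $\omega_j$ plus independent $\mathcal N(0,t^2I)$ noise. For $q\in\cP_k$, put $\mathcal Sq=\frac1{m'}\sum_j\chi_q(\omega_j)\varphi_{\omega'_j}$. We claim that
\begin{equation}\label{eq:read}
\E|\nu|^2\le C_\delta D^k,\qquad\E\|\mathcal Sp-p\|^2\le C_\delta D^k/m.
\end{equation}
Both $\nu$ and $\mathcal Sp-p$ are linear in $p$. The $a_i$ are centered and independent of each other and of all hidden parameters. It therefore suffices to prove~\eqref{eq:read} with $p$ replaced by $p_0$ or by a single $\Pi\varphi_{\omega_i}$.

For $p_0$, the summands are independent and Lemma~\ref{lem:read} gives both bounds. For $\Pi\varphi_{\omega_i}$, the same argument applies to the terms $j\ne i$ after conditioning on $\omega_i$, since $\|\Pi\varphi_{\omega_i}\|_{\mathrm c}^2\le C_0D^k\|\varphi_{\omega_i}\|^2$. For the term $j=i$, let $(e_l)$ be an orthonormal basis of $\cP_k$. Then
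\[
|\chi_{\Pi\varphi_{\omega_i}}(\omega_i)|\le\|\varphi_{\omega_i}\|\Bigl(\sum_l\chi_{e_l}(\omega_i)^2\Bigr)^{1/2}.
\]
Every fixed $L^q$ norm of the right side is $O_\delta(D^k)$. This term therefore contributes $O_\delta(D^{2k}/m)$ and $O_\delta(D^{2k}/m^2)$ to the two bounds. Since $D^k\le m$, the claim follows.

Now condition on Step 1. Apply Lemma~\ref{lem:plant} to the reserved columns, with the subspace $V\oplus\R\nu$, the vector $\nu$ and this value of $t$. Its hypothesis holds with high probability by~\eqref{eq:read}, since $t^2d\ge D^{k+\eta/2}$. The coordinates in $V$ are then unchanged, and the others move by
\[
\nu+t\xi'-t\proj_{\R\nu}\xi'.
\]
Here $\xi'$ is standard Gaussian on $V^\perp$ and independent of Step 1. Its component along $\nu$ is an auxiliary variable. The new hidden parameters are the $\omega_j'$ above.

\emph{Step 3: the resulting function.} Let $\theta$ be the final point. The change $\nu$ adds $\mathcal Sp=p+o_{\Pp}(1)$ to the network function. There are three other changes:
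\[
m^{-1/2}\sum_ja_j(\varphi_{\omega_j'}-\varphi_{\omega_j}),\qquad
tm^{-1/2}\sum_j\xi'_{a_j}\varphi_{\omega_j'},\qquad
-tm^{-1/2}\sum_j(\proj_{\R\nu}\xi')_{a_j}\varphi_{\omega'_j}.
\]
The first two have mean squared norm $O(t^2)$ by independence. The third has norm $O_{\Pp}(t)$ by Cauchy--Schwarz. Consequently, in $L^2(\mu)$,
\[
f_\theta=f_{\hat u}+m^{-1/2}\sum_ja_j\varphi_{\omega_j}+p+o_{\Pp}(1)
=g+m^{-1/2}\sum_ja_jQ\varphi_{\omega_j}+o_{\Pp}(1).
\]
With high probability, no $|a_j|/\sqrt{s'}$ exceeds $\Lambda^2$. The last sum is then $s'N_{J_1^c}(\xi)$ for a standard Gaussian $\xi$. Lemma~\ref{lem:noise} gives $\cL(\theta)=\cR(g,s')+o_{\Pp}(1)$. Finally, $|\cR(g,s')-\cR(g,s)|\le C\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

The pair $(Qf_{u_0},s_0)$ is feasible, and it is bounded by~\eqref{eq:basic}. So the infimum over feasible pairs is at most $C$. Coercivity gives
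\[
\cR(g,s)\ge(\|g\|^2+\tau_ks^2)/C_0-C_0.
\]
Near-minimizing pairs are therefore bounded, and (ii) gives the upper bound on $\rho(d)$. On that event, near-minimizers on the slice have bounded $\|f_\theta\|$, again by coercivity. Part (i) then gives the lower bound. \qed

\section{Proofs of the Specializations}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Squared loss with $y=f^\star(x)$ is coercive and satisfies (A4), after enlarging $C_0$. Here $\cR(g,s)=\|g-f^\star\|^2+\tau_ks^2$. Minimizing over $p$ and $s$ gives~\eqref{eq:master}.

Let $u_0=0$. Up to a constant, $f_u$ is a combination of atoms whose absolute coefficients sum to $\sum_j|a_j||w_j|/\sqrt{mD}\le|u|^2/(2\sqrt{mD})$. Conversely, take a combination with coefficient sum at most $B$. Lemma~\ref{lem:compress} with $\alpha_1^2=\alpha_2^2=B\sqrt{mD}$ approximates it modulo $\cP_k$, with error $CB/\sqrt\Lambda$, by some $f_u$ with $|u|^2\le(2+o(1))B\sqrt{mD}$. At near-minimizers of the two problems, $|u|^2/d$ and $B\sqrt P/d$ are bounded, and hence so is $B$. Since $P/(mD)\to1$, the two values differ by $o(1)$.
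\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
By the definition of $d_\varepsilon$, we have $\cE(d)\le\varepsilon$ for $d>d_\varepsilon$ and $\cE(d)>\varepsilon$ for $d<d_\varepsilon$. By~\eqref{eq:basic}, $\Delta$ is $C$-Lipschitz.

Suppose that $d\le2d_\varepsilon$ and $\cE(d)\le\varepsilon+c$, for a small constant $c$. Since $\liminf\Delta(0)^2>\varepsilon$, the minimizing $B$ is bounded below. As $d\le C\sqrt P$, so is the penalty $4\tau_kB^2P/d^2$. Multiplying $d$ by a fixed factor greater than one therefore lowers $\cE$ by a fixed amount.

Comparing $(1\pm\delta)d_\varepsilon$ with $(1\pm\delta/2)d_\varepsilon$ now gives
\[
\cE((1+\delta)d_\varepsilon)\le\varepsilon-c',\qquad\cE((1-\delta)d_\varepsilon)\ge\varepsilon+c'
\]
for some $c'>0$ independent of $D$. Both dimensions satisfy (A2) with adjusted constants, so Corollary~\ref{cor:square} applies.
\end{proof}

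\begin{proof}[Proof of Theorem~\ref{thm:layer}]
\emph{Lower bound.} Let $z_1,z_2$ be the two latent vectors. Put $s_i=s_0+|z_i|^2$ and $s=\sqrt{s_1s_2}$. By Cauchy--Schwarz, $s\ge s_0+|z_1||z_2|$. If $s=0$, then $f_\theta=0$ and $s_0=0$, and the bound is immediate.

Otherwise divide layer $i$ by $\sqrt{s_i}$. This gives $f_\theta=sf_\xi$, where $\xi$ is indexed by two unit vectors in $\R^{d_1+1}$ and $\R^{d_2+1}$. For each fixed pair, $\xi$ is standard Gaussian. Step 1 of Appendix~\ref{app:outer} applies with a net of the same size. Step 2, applied to each layer separately, gives
\[
|W|_{(R)}\le\sqrt{d_1}\,\frac{|z_1|}{\sqrt{s_1}}+C\delta\sqrt d,\qquad
|(a_j)_{j\in J}|\le\sqrt{d_2}\,\frac{|z_2|}{\sqrt{s_2}}+C\delta\sqrt d.
\]
Both are $O(\sqrt d)$. This is all that is needed for $|J|<n_0$, for~\eqref{eq:decomp}, and for $|u|^2/s\le C\sqrt P$ in Step 4.

So for every point of bounded loss, $s\le C$ and the loss is at least $\|Q(f^\star-f_u)\|^2+\tau_ks^2-C\delta$. The absolute atom coefficients of $f_u$ sum to at most
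\[
\frac{s\,|c|\,|W|_{(R)}}{\sqrt{mD}}\le(s-s_0)\sqrt{d_1d_2/P}+C\delta.
\]
Since $\Delta$ is nonincreasing and Lipschitz, the loss is at least $\cE(2\sqrt{d_1d_2})-C\delta$.

\emph{Upper bound.} Let $B$ attain $\cE(2\sqrt{d_1d_2})$, and put $s=s_0+B\sqrt{P/(d_1d_2)}$. Both are bounded. Apply Lemma~\ref{lem:compress} to a combination of atoms that nearly attains $\Delta(B)$, with $\alpha_i^2=(s-s_0)d_i$. Call the result $\hat u$, and put $g=Qf_{\hat u}+\Pi f^\star$.

Run the proof of Theorem~\ref{thm:main}(ii), applying Lemma~\ref{lem:plant} to each layer separately with the same values of $t$. This is possible because $V$ and $V\oplus\R\nu$ split across the layers and both $d_i$ have order $d$. The resulting Gaussian variables have the same joint law as before. The loss is therefore at most $\Delta(B)^2+\tau_ks^2+C\delta$ with high probability.
\end{proof}

\begin{remark}[The atom in Example 1]
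Atoms with $|b|\ge\sqrt D$ are affine on the sphere, so a maximizer exists by compactness. By~\eqref{eq:high} and homogeneity,
\[
\tau_k+o(1)=\E\|Q\varphi_\omega\|^2\le\gamma\,\E|w|^2/D=\gamma.
\]
By~\eqref{eq:bias}, an atom $h$ with bias $b$ has $\|Qh\|\le C/|b|$. The maximizer therefore has $|b|\le C$, and hence bounded norm.
\end{remark}

\end{document}
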